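\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}[1]{\lVert #1\rVert_\infty}
\newcommand{\fr}[1]{\lVert #1\rVert_2}
\newcommand{\hard}{\hat{\Sigma}}
\newcommand{\thin}{\tilde{\Sigma}}
\renewcommand{\theenumi}{\roman{enumi}}

\title{An Elementary Proof and a Correction of the False Positive\\
Theorem for Sparse Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution free theorem of Kashlak and Kong asserts that the expected
operator norm distance from a sparsified empirical correlation matrix to
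the identity is nearly proportional to its false positive rate. The
theorem is worded for hard thresholding, whereas its proof deletes entries
at random. For random deletion, we give a short proof from two trace
computations, with no appeal to any theorem on random matrices. It covers
all distributions, sample sizes, dimensions and rates, has explicit
constants, and lowers the factor $n$ in the two leading error terms to
$n^{3/4}$. For hard thresholding, we show that the printed inequality is
false, even for standard Gaussian data, so the wording has to be corrected.
\end{abstract}

\section{Introduction}

When the number of variables $d$ is far larger than the sample size $n$,
a basic task is to decide which pairs of variables are correlated. The
usual tool is thresholding, which discards the small entries of the
empirical covariance matrix. Its consistency under sparsity and tail
conditions is well understood \citep{BL08,EK08,RLZ09,CL11}.

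\citet{KK17} proposed tuning the threshold to a false positive rate by
way of the operator norm. Their main result on this, Theorem~3.1, is as
follows. Suppose that the true covariance has $\kappa=O(d^\nu)$ non-zero
entries per row with $\nu<1/2$. Let $\rho\in(0,1/2]$ and
$\eta=2^a\rho\in(1/2,1]$ with $a$ a positive integer. Writing
$\hard_\rho$ for the sparsified estimator with false positive rate
$\rho$, normalized to have unit diagonal, the claim is that
\begin{equation}\label{eq:KK}
 \left|\eta\,\frac{\E\op{\hard_\rho-I}}{\E\op{\hard_\eta-I}}-\rho\right|
 \le K_1n\rho^{1/2}d^{-1/4}+K_2n\rho^{1/4}d^{-1/2}+o(nd^{-1/2})
\end{equation}
with universal constants $K_1,K_2$.

Two different matrices play the part of $\hard_\rho$ in that work. In
the statement, it comes from hard thresholding. In the proof, it comes
from the hard thresholded matrix $\hard_\eta$ through $a$ rounds of
deleting null entries by fair coin tosses. The two cannot be
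interchanged. We prove \eqref{eq:KK}, in a stronger form, for the matrix
used in the proof. We do not prove it for the matrix named in the
statement, because for that matrix it is false.

Our argument compares $\hard_\rho-I$ directly with
$(\rho/\eta)(\hard_\eta-I)$ by
\begin{enumerate}
 \item bounding $\op{\hard_\eta-I}$ from below with a trace against the
       empirical correlation matrix, and
 \item bounding the deletion noise from above with the trace of its
       fourth power.
\end{enumerate}
Section~\ref{sec:proc} defines the estimators. Section~\ref{sec:fp}
states the theorem and its two lemmas, and Section~\ref{sec:hard} treats
hard thresholding. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation and Definitions}

We write $\op{\cdot}$ for the operator norm, $\fr{\cdot}$ for the
Frobenius norm, and $\circ$ for the entrywise product. A \emph{mask} is a
symmetric matrix with entries in $\{0,1\}$. The observations
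$X_1,\ldots,X_n\in\mathbb{R}^d$ have common covariance
$\Sigma=(\sigma_{ij})$, and $N=d(d-1)/2$.

\begin{definition}[Empirical correlation matrix]
Let $u_i\in\mathbb{R}^n$ list the $n$ observations of variable $i$,
centred and scaled to unit length. If these observations are all equal,
let $u_i$ be any fixed unit vector. Then $R$ is the $d\times d$ matrix
with entries $r_{ij}=\langle u_i,u_j\rangle$.
\end{definition}

Thus $R$ is positive semi-definite, has unit diagonal and entries in
$[-1,1]$, and has rank at most $n$. The main theorem uses nothing else
about the data.

\begin{definition}[False positive rate]
A position $(i,j)$ is \emph{null} if $\sigma_{ij}=0$. The false positive
rate of an estimator is its number of non-zero entries at null positions
with $i<j$, divided by $N$.
\end{definition}

\subsection{Main contributions and connections to past work}

The only earlier argument for \eqref{eq:KK} that we know is the original
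one. It derives a symmetrization lemma from the random matrix inequality
of \citet{La05}, applies the lemma once for each halving, and sums the
errors of the resulting recursion. Theorem~\ref{thm:main} needs no
symmetrization, no recursion, and no result like Lata{\l}a's. Its proof
also supplies a missing step. The original lower bound on the denominator
comes from the low rank of $R$, which thresholding destroys, so it does
not apply when $\eta<1$. Lemma~\ref{lem:trace} covers all $\eta$ at once.
We keep from \citet{KK17} the normalization, the use of the rank of $R$,
and the row sum bound on the non-null entries. Our numbering and comments
refer to their arXiv text, which we have not compared with the journal
version.

The tools are classical. Viewing random deletion as mean zero noise is
due to \citet{AM07}, and \citet{GT09} combine that view with Lata{\l}a's
inequality. \citet{Ka19} treats Bernoulli masks for precision matrices
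by a net argument. Lemma~\ref{lem:four} is the fourth moment case of
Wigner's trace method; see \citet{FK81}, and \citet[Lemma~4.2]{CS13} for
a fourth moment bound on kernel matrices. The inequality
$\fr{R}^2\ge d^2/n$, reproved below, is that of \citet{We74}.

Spectra of entrywise transforms of empirical covariance matrices are
studied by \citet{CS13} and \citet{FM19} when $d$ is proportional to $n$.
In spectral clustering, \citet{LCM20} show that deleting by magnitude
preserves more signal than deleting uniformly. Our counterexample is an
elementary instance of the same effect.

\section{Sparse Estimation Procedure}
\label{sec:proc}

Fix $\eta\in[1/2,1]$ and $\rho\in(0,\eta]$, and put $p=\rho/\eta$.
\begin{enumerate}
 \item Let $\hard_\eta$ be a hard thresholding of $R$ that keeps the
   diagonal and at least a proportion $\eta$ of the off-diagonal entries,
   namely those of largest magnitude. Put $T=\hard_\eta-I$.
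 \item Independently of the data, draw a mask $B$ whose entries above the
   diagonal are iid Bernoulli$(p)$.
 \item Let $M$ be any mask, possibly data dependent, that agrees with $B$
   at the null positions. The \emph{thinned estimator} is
   $\thin_\rho=I+T\circ M$.
\end{enumerate}

Step~i includes both the quantile rule of \citet[Section~2.1]{KK17} and a
threshold with false positive rate exactly $\eta$. In the latter case,
$\thin_\rho$ has expected false positive rate $p\eta=\rho$. If $p=2^{-a}$,
then $B$ is distributed as the entrywise product of $a$ independent
Bernoulli$(1/2)$ masks, which is the construction in their proof.
Step~iii allows any rule for keeping or deleting the non-null entries.
The choice $M=B$ requires no knowledge of $\Sigma$.

\section{Fixing a false positive rate}
\label{sec:fp}

We first show that discarding the smaller half of the entries cannot make
the denominator in \eqref{eq:KK} small. This holds for every sample.

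\begin{lemma}\label{lem:trace}
If $S$ is the entrywise product of $R-I$ with any mask, then
\begin{equation}\label{eq:mask}
 \fr{S}^2\le d\op{S}.
\end{equation}
Furthermore, $T=\hard_\eta-I$ satisfies
\begin{equation}\label{eq:lower}
 \min\{1,\op{T}\}\le \frac{3n}{d}\op{T}.
\end{equation}
\end{lemma}

The minimum in \eqref{eq:lower} is an upper bound on the entries of $T$.
Hence, for $d\gg n$, each entry is small compared with $\op{T}$. This is
why random deletion acts on the norm like multiplication by $p$.

\begin{theorem}\label{thm:main}
Let $\Sigma$ have at most $\kappa$ non-zero entries in each row, and let
$\hard_\eta$ and $\thin_\rho$ be as in Section~\ref{sec:proc}. Then, for
all $n$ and $d$, provided that the denominator is non-zero,
\[
 \left|\eta\,\frac{\E\op{\thin_\rho-I}}{\E\op{\hard_\eta-I}}-\rho\right|
 \le 3n^{3/4}\rho^{1/2}d^{-1/4}+3n^{3/4}\rho^{1/4}d^{-1/2}
     +\frac{3n\kappa}{d}.
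\]
\end{theorem}

\begin{remark}
If $\kappa=O(d^\nu)$ with $\nu<1/2$, then the last term is $o(nd^{-1/2})$.
Hence \eqref{eq:KK} holds for the thinned estimator with $K_1=K_2=3$.
The ratio $\eta/\rho$ need not be a power of two. For fixed $\rho$, the
error vanishes when $n=o(d^{1/3})$, whereas \eqref{eq:KK} needs
$n=o(d^{1/4})$.
\end{remark}

The one probabilistic ingredient is the following computation.

\begin{lemma}\label{lem:four}
Let $A$ be a fixed symmetric $d\times d$ matrix with zero diagonal and
$|a_{ij}|\le\mu$, and let $W=A\circ B-pA$. Then
\[
 \E\op{W}^4\le(2p^2d+p)\,\mu^2\fr{A}^2.
\]
\end{lemma}

\section{Hard Thresholding}
\label{sec:hard}

In this section, $\hard_\rho$ is the hard thresholding of $R$ with false
positive rate $\rho$. The largest entries of $R$ carry more than their
proportional share of the sum of squares, and \eqref{eq:mask} passes this
excess on to the operator norm.

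\begin{proposition}\label{prop:counter}
There is a universal constant $\gamma>1$ with the following property. Let
$X_1,\ldots,X_n$ be iid $\mathcal{N}(0,I)$ with $n\ge3$. Let
$\rho=2^{-a}$ for a positive integer $a$, so that $\eta=1$ and
$\hard_\eta=R$, and let $d$ be a multiple of $2/\rho$. Then
\[
 \frac{\E\op{\hard_\rho-I}}{\E\op{R-I}}
 \ge\gamma\rho\,\frac{d-1}{d+n\sqrt d}.
\]
For $n=4$, one may take $\gamma=3/2$.
\end{proposition}

Now fix $\rho$ and let $d\to\infty$ with $n=o(d^{1/4})$. The right side
of \eqref{eq:KK} tends to zero, while the left side has lower limit at
least $(\gamma-1)\rho>0$. Thus \eqref{eq:KK} fails for hard thresholding,
whatever the constants. What we can prove for this estimator is a bound
without the factor $d^{-1/4}$.

\begin{proposition}\label{prop:hard}
Under the assumptions of Theorem~\ref{thm:main}, the left side of
\eqref{eq:KK} for the hard thresholded $\hard_\rho$ is at most
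$3n\rho^{1/2}+3n\kappa/d$.
\end{proposition}

This is informative only for very small $\rho$. However,
Proposition~\ref{prop:counter} shows that the first term cannot be
multiplied by any function of $d$ that tends to zero.

\begin{remark}[Normalization]
Working with unnormalized covariances does not restore \eqref{eq:KK}.
In that version, the empirical diagonal replaces $I$. Take $n=4$,
$\rho=1/2$, $\Sigma=\mathrm{diag}(L,L,1,\ldots,1)$ and
$X_i=\Sigma^{1/2}Y_i$ with $Y_i$ iid standard Gaussian. As $L\to\infty$,
the empirical $(1,2)$ entry is proportional to $L$, and the other entries
above the diagonal are $O(L^{1/2})$. That entry therefore eventually
survives thresholding and dominates both norms. By dominated convergence,
the ratio of expected norms tends to $1$. A large enough $L=L(d)$ keeps
the left side of \eqref{eq:KK} above $1/4$.
\end{remark}

\begin{remark}[Support recovery]
The other principal result of \citet{KK17}, Theorem~4.2, claims exact
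support recovery for strongly log concave data with non-zero covariances
as small as $\delta=O(n^{-1+\varepsilon})$. Le Cam's two point argument
rules this out for every estimator once $\delta=o(n^{-1/2})$. Compare
Gaussian samples with covariances
$I+\delta(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T})$ and $I$. Their
Kullback--Leibler divergence is $-(n/2)\log(1-\delta^2)\to0$, so their
total variation distance tends to zero by Pinsker's inequality. The
supports differ, so the two error probabilities sum to at least $1-o(1)$.
\end{remark}

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Every entry of $S$ is either $0$ or the corresponding entry of $R$.
Since $R$ is positive semi-definite with trace $d$,
\[
 \fr{S}^2=\tr(SR)\le\op{S}\tr R=d\op{S}.
\]
Next, $R$ has at most $n$ non-zero eigenvalues and they sum to $d$, so
$\fr{R}^2\ge d^2/n$ by the Cauchy--Schwarz inequality. As $T$ keeps at
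least the larger half of the off-diagonal entries of $R$,
\[
 d^2/n\le\fr{R}^2\le d+2\fr{T}^2\le d+2d\op{T}\le3d\max\{1,\op{T}\}.
\]
Multiplying by $nd^{-2}\min\{1,\op{T}\}$ gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
The entries $w_{ij}=a_{ij}(b_{ij}-p)$ with $i<j$ are independent and have
mean zero, with $\E w_{ij}^2\le pa_{ij}^2$ and $\E w_{ij}^4\le pa_{ij}^4$.
Also $w_{ii}=0$. Hence $\E\, w_{ij}w_{jk}w_{kl}w_{li}=0$ unless $i=k$ or
$j=l$, and
\begin{align*}
 \E\op{W}^4\le\E\tr W^4
 &=2\sum_{i,j}\sum_{l\ne j}\E w_{ij}^2\,\E w_{il}^2+\sum_{i,j}\E w_{ij}^4\\
 &\le(2p^2d+p)\,\mu^2\sum_{i,j}a_{ij}^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write
\[
 \thin_\rho-I=pT+W+D,\qquad W=T\circ B-pT,\qquad D=T\circ(M-B).
\]
Fix the data, let $\E_B$ denote expectation over $B$, and put $t=\op{T}$
and $\mu=\min\{1,t\}$. The entries of $T$ are at most $\mu$ in magnitude,
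and $\mu\le3nt/d$ by \eqref{eq:lower}. The symmetric matrix $D$ has at
most $\kappa$ non-zero entries per row. Bounding its norm by the largest
absolute row sum gives
\[
 \op{D}\le\kappa\mu\le(3n\kappa/d)\,t.
\]
By \eqref{eq:mask} and the trivial bound $\fr{T}^2\le dt^2$, we have
$\fr{T}^2\le d\mu t$. Lemma~\ref{lem:four} then gives
\[
 (\E_B\op{W})^4\le\E_B\op{W}^4\le(2p^2d+p)\,d\mu^3t
 \le 27n^3(2p^2d^{-1}+pd^{-2})\,t^4.
\]
Take fourth roots, using $54<3^4$, and average over the data. By the
triangle inequality,
\begin{align*}
 \bigl|\E\op{\thin_\rho-I}-p\,\E\op{T}\bigr|
 &\le\E\op{W}+\E\op{D}\\
 &\le3\bigl(n^{3/4}p^{1/2}d^{-1/4}+n^{3/4}p^{1/4}d^{-1/2}
      +n\kappa/d\bigr)\,\E\op{T}.
\end{align*}
Multiply by $\eta/\E\op{T}$. The result follows since $\eta p=\rho$ and
$\eta p^s\le\rho^s$ for $0\le s\le1$.
\end{proof}

This completes the proof of the main theorem. The remaining two proofs
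concern hard thresholding only.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Put $m=n-1\ge2$ and identify the centred vectors of $\mathbb{R}^n$ with
$\mathbb{R}^m$. The $u_i$ are then iid uniform on the unit sphere of
$\mathbb{R}^m$. Let $\xi,\xi'$ be independent copies of one coordinate of
$u_1$. Their law is continuous and $\E\xi^2=1/m$. Given all of the
vectors except $u_j$, the entry $r_{ij}$ with $i\ne j$ has the law of
$\xi$. The entries above the diagonal are therefore pairwise independent,
and their magnitudes are almost surely distinct and non-zero.

\emph{Numerator.} All off-diagonal positions are null, so
$H=\hard_\rho-I$ keeps the $\rho N$ entries of largest magnitude above the
diagonal. As $\rho\le1/2$, we may fix $\rho N$ disjoint pairs of positions
above the diagonal. Taking the larger squared entry from each pair gives
a sum no greater than that of the $\rho N$ largest squared entries. Put
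$\gamma_m=m\,\E\max\{\xi^2,\xi'^2\}$. Then, by \eqref{eq:mask},
\[
 \E\op{H}\ge\frac{\E\fr{H}^2}{d}\ge\frac{2\rho N\gamma_m}{dm}
 =\gamma_m\rho\,\frac{d-1}{m}.
\]

\emph{Denominator.} Since $R$ is positive semi-definite and $\op{R}\ge1$,
we have $\op{R-I}\le\op{R}=\op{\sum_iu_iu_i^{\mathrm T}}$. The matrices
$u_iu_i^{\mathrm T}-I_m/m$ are independent, have mean zero, and have
squared Frobenius norm $1-1/m$. Therefore
\[
 \E\op{R-I}\le\frac dm
 +\E\Bigl\lVert\sum_{i=1}^d(u_iu_i^{\mathrm T}-I_m/m)\Bigr\rVert_2
 \le\frac dm+\sqrt d.
\]
Dividing gives the claim with $\gamma_m$ in place of $\gamma$.

\emph{The constant.} For each $m\ge2$, we have
$\gamma_m=1+(m/2)\,\E|\xi^2-\xi'^2|>1$. Represent $\xi^2$ as
$Z_1^2/(Z_1^2+\cdots+Z_m^2)$ with $Z_i$ iid standard normal, and likewise
$\xi'^2$. The law of large numbers and Fatou's lemma give
$\liminf_m\gamma_m\ge\E\max\{Z_1^2,Z_2^2\}>1$. Hence
$\gamma=\inf_{m\ge2}\gamma_m>1$. For $m=3$, the variable $|\xi|$ is
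uniform on $[0,1]$, so $\gamma_3=3\int_0^1x^2\cdot2x\,dx=3/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The matrix $T$ keeps the largest off-diagonal entry of $R$, so all entries
of $H=\hard_\rho-I$ are at most $\mu=\min\{1,\op{T}\}$ in magnitude. The
null part of $H$ has at most $\rho d^2$ non-zero entries, and the rest has
at most $\kappa$ per row. Bound the first part by its Frobenius norm and
the second by its absolute row sums. By \eqref{eq:lower},
\[
 \op{H}\le(d\rho^{1/2}+\kappa)\mu\le3n(\rho^{1/2}+\kappa/d)\op{T}.
\]
Thus $\eta\,\E\op{H}/\E\op{T}$ and $\rho$ both lie in the interval
$[0,\,3n(\rho^{1/2}+\kappa/d)]$, which bounds their difference.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Achlioptas and McSherry(2007)]{AM07}
D.~Achlioptas and F.~McSherry.
Fast computation of low-rank matrix approximations.
\emph{Journal of the ACM}, 54(2), Article 9, 2007.

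\bibitem[Bickel and Levina(2008)]{BL08}
P.~J. Bickel and E.~Levina.
Covariance regularization by thresholding.
\emph{Annals of Statistics}, 36:2577--2604, 2008.

\bibitem[Cai and Liu(2011)]{CL11}
T.~Cai and W.~Liu.
Adaptive thresholding for sparse covariance matrix estimation.
\emph{Journal of the American Statistical Association}, 106:672--684, 2011.

\bibitem[Cheng and Singer(2013)]{CS13}
X.~Cheng and A.~Singer.
The spectrum of random inner-product kernel matrices.
\emph{Random Matrices: Theory and Applications}, 2, 2013.
Numbering as in arXiv:1202.3155.

\bibitem[El~Karoui(2008)]{EK08}
N.~El~Karoui.
Operator norm consistent estimation of large-dimensional sparse covariance
matrices. \emph{Annals of Statistics}, 36:2717--2756, 2008.

\bibitem[Fan and Montanari(2019)]{FM19}
Z.~Fan and A.~Montanari.
The spectral norm of random inner-product kernel matrices.
\emph{Probability Theory and Related Fields}, 173:27--85, 2019.

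\bibitem[F\"uredi and Koml\'os(1981)]{FK81}
Z.~F\"uredi and J.~Koml\'os.
The eigenvalues of random symmetric matrices.
\emph{Combinatorica}, 1:233--241, 1981.

\bibitem[Gittens and Tropp(2009)]{GT09}
A.~Gittens and J.~A. Tropp.
Error bounds for random matrix approximation schemes.
arXiv:0911.4108, 2009.

\bibitem[Kashlak(2019)]{Ka19}
A.~B. Kashlak.
Non-asymptotic error controlled sparse high dimensional precision matrix
estimation. arXiv:1903.10988, 2019.

\bibitem[Kashlak and Kong(2017)]{KK17}
A.~B. Kashlak and L.~Kong.
Nonasymptotic estimation and support recovery for high dimensional sparse
covariance matrices. arXiv:1705.02679, 2017; text dated March 2019.
Journal version: \emph{Stat}, 2021, doi:10.1002/sta4.316.

\bibitem[Lata{\l}a(2005)]{La05}
R.~Lata{\l}a.
Some estimates of norms of random matrices.
\emph{Proceedings of the American Mathematical Society},
133:1273--1282, 2005.

\bibitem[Liao et~al.(2020)]{LCM20}
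Z.~Liao, R.~Couillet, and M.~W. Mahoney.
Sparse quantized spectral clustering. arXiv:2010.01376, 2020.

\bibitem[Rothman et~al.(2009)]{RLZ09}
A.~J. Rothman, E.~Levina, and J.~Zhu.
Generalized thresholding of large covariance matrices.
\emph{Journal of the American Statistical Association}, 104:177--186, 2009.

\bibitem[Welch(1974)]{We74}
L.~R. Welch.
Lower bounds on the maximum cross correlation of signals.
\emph{IEEE Transactions on Information Theory}, 20:397--399, 1974.

\end{thebibliography}
\end{document}
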